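# Subspace Segmentation under Outliers and Low-Rank Corruption: The Sharp Rank Threshold for Many Generic Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the segmentation of samples from a union of subspaces when an adversary inserts arbitrary outliers and also adds an arbitrary matrix of rank $w$ to the data. No observed point then needs to lie on its subspace. Suppose the subspaces have dimension at most $r$, and every two of them span at least $s$ dimensions. We show that segmentation is impossible in general if $2w\ge s-r$. If $2w<s-r$ and each subspace has enough samples in general position, we give a polynomial-time algorithm that decides, for all but an $\eta$ fraction of the pairs of authentic samples, whether they share a subspace.

For pairwise disjoint $r$-dimensional subspaces and $w\le(1/2-\varepsilon)r$, it suffices to have $(2r)^{O(\varepsilon^{-1}\log(2/(\alpha\eta)))}$ samples per subspace, drawn from arbitrary densities. Here $\alpha$ is the smallest fraction of the data that comes from one subspace, so the outliers may form any fixed fraction below one. We assume nothing about independence, angles, incoherence or magnitudes. The algorithm reduces segmentation to outlier detection on the pairwise sums of the data.

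## 1 Introduction

Consider a data matrix, with one point in each column, of the form

$$X=X_0+L_0+C_0. \tag{1}$$

The matrix $X_0$ holds the authentic samples, which come from several unknown subspaces. The matrix $C_0$ is supported on an unknown set of outlier columns, and $L_0$ has rank at most $w$. An adversary who has seen $X_0$ chooses $L_0$ and $C_0$, with no limit on their size. How large can $w$ and the number of outliers be, if the samples are still to be segmented efficiently?

The starting point is the work of Liu, Xu and Yan (2012) on the case $L_0=0$. They analyze Low-Rank Representation (LRR),

$$\min_{Z,C}\ \|Z\|_*+\lambda\|C\|_{2,1}\quad\text{s.t.}\quad X=XZ+C. \tag{2}$$

If the row space of $X_0$ is contained in that of $X$, they prove that (2) recovers it and identifies the outliers, up to an outlier fraction of order $\beta^2/(\mu\operatorname{rank}X_0)$. Here $\mu$ measures incoherence and $\beta$ measures conditioning. For independent subspaces, the row space determines the segmentation (Costeira and Kanade, 1998). They also note that the transposed program handles corrupted features.

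A few corrupted columns and a few corrupted rows are both low-rank changes of $X_0$. So is the effect of hidden factors that act on every sample. Model (1) allows all such changes. We find the exact rank at which segmentation breaks down, and we approach it efficiently while tolerating any fixed fraction of outliers. For pairwise disjoint subspaces, that rank is half of the subspace dimension.

Enlarging each subspace by the column space of $L_0$ does not reduce (1) to an existing guarantee, because the adversary controls the positions of the points inside the enlarged subspaces.

- The analysis of sparse subspace clustering by Soltanolkotabi and Candès (2012) uses affinity conditions and random outliers.
- Algebraic methods (Vidal et al., 2005; Chandra et al., 2024) need the observed points to be suitably generic in their subspaces.
- List-decodable methods (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021; Ivkov and Kothari, 2022) allow an adversarial majority, but need inliers with certifiable anti-concentration or moment bounds.
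- Random sample consensus (Fischler and Bolles, 1981) takes time exponential in the subspace dimension.

To our knowledge, no published polynomial-time method reaches the rank threshold, even without outliers.

The closest technique is that of Bhaskara et al. (2019). Extending Hardt and Moitra (2013), they find a single subspace among randomly perturbed outliers by looking for linear dependencies among tensor powers of the points. We take this lifting and its dimension count from them. Related counts appear in Diakonikolas and Kane (2020) and, over finite fields, in Chen et al. (2021). Testing linear structure through sums goes back to Blum et al. (1993). Our step is to lift the *sums of two data points*. The objects to be rejected are then sums of authentic samples from different subspaces, which the adversary cannot make degenerate.

These gains have a cost. We need many more samples than LRR does, and they must be in general position before corruption. We also do not identify the adversarial outliers.

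## 2 Preliminaries

### 2.1 Summary of Notations

The matrix $X$ is $d\times n$, with columns $x_i$. The columns of $X_0$ are $u_i$. The outliers are indexed by $\mathcal I_0$, and $m=|\mathcal I_0|=\gamma n$. The other indices form clusters $\mathcal I_1,\dots,\mathcal I_k$, with $u_i\in S_a$ for $i\in\mathcal I_a$. We put $n_a=|\mathcal I_a|$.

The algorithm knows integers $r\ge1$, $s\le 2r$, $w$ and $n_0\ge1$ such that

$$\dim S_a\le r,\qquad \dim(S_a+S_b)\ge s\ \ (a\ne b),\qquad \operatorname{rank}L_0\le w,\qquad n_a\ge n_0 .$$

It does not know $k$. Its random choices are independent of $X$.

A *form* is a homogeneous polynomial. The forms of degree $t$ in $D$ variables make up a space of dimension

$$N_t(D)=\binom{D+t-1}{t}.$$

The *lift* of a vector is $\phi(z)=z^{\otimes t}$. Every form of degree $t$ is a linear function of $\phi(z)$. The lifts of a $D$-dimensional subspace span $N_t(D)$ dimensions, and $\langle\phi(z),\phi(z')\rangle=\langle z,z'\rangle^t$.

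### 2.2 Independent and Disjoint Subspaces

The subspaces are *independent* if their sum is direct. They are *pairwise disjoint* if any two meet only at the origin. Pairwise disjoint subspaces of dimension $r$ have $s=2r$, and $\mathbb R^{2r}$ contains arbitrarily many of them. Smaller values of $s$ allow intersections.

### 2.3 Relation Between Sums and Segmentation

Let $K$ be the column space of $L_0$, and define

$$r_+=r+w,\qquad r_-=s-w. \tag{3}$$

If $i,j\in\mathcal I_a$, then $x_i+x_j$ lies in $S_a+K$, which has dimension at most $r_+$. If $i\in\mathcal I_a$ and $j\in\mathcal I_b$ with $a\neq b$, then $x_i+x_j$ equals $u_i+u_j$ modulo $K$. Such sums spread over at least $r_-$ dimensions. So when $r_+<r_-$, sums within a cluster behave like inliers, and sums across clusters behave like outliers.

### 2.4 Relation Between Sums and LRR

Liu, Xu and Yan (2012) close by asking about dictionaries other than $X$ and the identity. Our method uses such a dictionary, although it needs no nuclear norm. Let $\Phi$ be the matrix with columns $\phi(x_i+x_j)$, and let $A$ be a small random selection of these columns. We consider

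$$\Phi=AZ+C \tag{4}$$

and ask which columns of $C$ can be zero. Lifting turns the gap between $r_+$ and $r_-$ into a large ratio between $N_t(r_+)$ and $N_t(r_-)$. A dictionary of intermediate size then represents most sums within clusters and few sums across clusters.

## 3 Settings and Results

### 3.1 Problem Settings

#### 3.1.1 A Necessary Condition

The inequality $r_+<r_-$ is the same as

$$2w<s-r. \tag{5}$$

No algorithm can do without it, even when the subspaces are known.

**Lemma 1** *Let $S_1,S_2$ have dimension $r$, with $\dim(S_1+S_2)=s>r$. Suppose $2w\ge s-r$ and $4$ divides $n$. There is a random matrix $X$ with two decompositions (1), both without outliers and with $\operatorname{rank}L_0\le w$. In each, $X_0$ consists of $n/2$ independent standard Gaussian samples from each subspace. The two segmentations disagree on half of all pairs.*

Hence every answer is wrong on at least a quarter of the pairs for one of the two decompositions.

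#### 3.1.2 The Degree of the Lift

Fix an accuracy $\eta\in(0,1]$. Let $\kappa\ge1$ be a known number such that

$$\kappa\ge \frac{n}{n_0},\qquad\text{or}\qquad \text{the subspaces are independent and }\ \kappa\ge\frac{2\max_a n_a+m}{n_0}. \tag{6}$$

Let $t$ be the least integer with

$$N_t(r_-)\ge\frac{500\kappa^2}{\eta^2}\,N_t(r_+), \tag{7}$$

and write $N=N_t(r_-)$ and $N_+=N_t(r_+)$.

**Lemma 2** *Let $r\le r_+<r_-\le2r$. Put $\delta=1-r_+/r_-$ and $g=\delta^{-1}\ln(500\kappa^2/\eta^2)$. Then $t$ exists and $12N/\eta\le(2r)^{5g}$. If $r_-\ge g$, then $t\le 2g$.*

#### 3.1.3 General Position

**Definition 1** *The samples are in general position if, for each $a$, every nonzero polynomial of degree at most $t$ on $S_a$ vanishes at no more than $N$ of the samples $u_i$, $i\in\mathcal I_a$.*

This condition concerns only the uncorrupted samples.

**Lemma 3** *Let $r<r_-$. If the samples are independent and each has a density on its subspace, then they are in general position with probability one.*

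### 3.2 The Main Result

**Algorithm 1.** Put $q=\lceil n/n_0\rceil$ and $B=\lceil 9N_+/\eta\rceil$. Repeat the following test independently $\lceil54\ln n\rceil$ times.

1. Draw $B$ blocks. Each block has a left list and a right list, and each list has $q$ independent uniform indices from $\{1,\dots,n\}$.
2. Form the dictionary $A$ from all $\phi(x_i+x_j)$ with $i$ in the left list and $j$ in the right list of the same block.
3. Accept every pair $(i,j)$ for which $\phi(x_i+x_j)\in\operatorname{span}(A)$.

Output the affinity matrix $W$, where $W_{ij}=1$ if more than half of the tests accept $(i,j)$, and $W_{ij}=0$ otherwise.

For authentic $i,j$, the entry $W_{ij}$ is *correct* if it equals $1$ when they share a cluster and $0$ when they do not.

**Theorem 1** *Let $X=X_0+L_0+C_0$ satisfy (5) and (6). Suppose the samples are in general position and $n_0\ge12N/\eta$. Then, with probability at least $1-1/n$, every block $\mathcal I_a\times\mathcal I_b$ of $W$, $1\le a,b\le k$, has at most $\eta n_an_b$ incorrect entries. The algorithm uses $(nd)^{O(1)}$ arithmetic operations, with an absolute exponent, and runs in polynomial time on rational input.*

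For pairwise disjoint subspaces of dimension $r$, we have $\delta=(r-2w)/(2r-w)$. Lemmas 2 and 3 therefore give the following statement.

**Corollary 1** *Take $k$ pairwise disjoint subspaces of dimension $r$, with $n_0$ independent samples from an arbitrary density on each. Let $w\le(1/2-\varepsilon)r$, and let the outlier fraction be any $\gamma<1$. The conclusion of Theorem 1 holds if*

$$n_0\ge(2r)^{(10/\varepsilon)\ln(23\kappa/\eta)},\qquad \kappa=\frac{k}{1-\gamma}.$$

*For independent subspaces one may instead take $\kappa=2+m/n_0$.*

For fixed $\varepsilon$, $\eta$ and $\gamma$, the sample size is polynomial in $r$ when $k$ is fixed, and quasi-polynomial in general. For independent subspaces with $O(n_0)$ outliers, the exponent does not depend on $k$.

When the outliers are fewer, we obtain a partition in which the number of misplaced samples grows only logarithmically with $n$.

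**Theorem 2** *Assume the hypotheses of Theorem 1, with $\kappa\ge n/n_0$, $\eta\le(100\kappa)^{-2}$ and $m\le n_0/2$. There is a polynomial-time algorithm that, with probability at least $1-2/n$, divides the columns into exactly $k$ groups and a rejected set, such that:*

1. *at most $k^2N\lceil\ln n\rceil$ authentic samples are in a wrong group;*
2. *at most $\eta m$ authentic samples are rejected.*

**Remark 1** Some errors are unavoidable, since $L_0$ can replace any $w$ samples by samples from another subspace. The bound on $m$ is within a factor two of the limit for finding $k$, since $n_0$ outliers can imitate another cluster. With many outliers, no single partition needs to fit all valid decompositions (Appendix A). This is why Theorem 1 returns an affinity matrix.

### 3.3 Further Corruptions

The rank may also be bounded separately in each cluster, and whole features may be corrupted.

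**Theorem 3** *With $\kappa\ge n/n_0$, Theorems 1 and 2 remain true in each of the following settings, using the stated $r_\pm$ in place of (3).*

**(i)** *The restriction of $L_0$ to each cluster has rank at most $w$, and $3w<s-r$. Here $r_+=r+w$ and $r_-=s-2w$. The condition $3w<s-r$ cannot be weakened when $k$ is unknown.*

**(ii)** *In addition to (1), at most $\gamma'd$ rows are replaced arbitrarily. Every $s$ coordinates map each $S_a+S_b$, $a\ne b$, onto $\mathbb R^s$. The algorithm keeps $d'\le d$ random rows, where*

$$s\le d'<2s-r-2w,\qquad \gamma'<1-s/d'.$$

*Here $r_+=r+w+d'-s$ and $r_-=s-w$. The failure probability increases by at most $\exp(-2d'(1-s/d'-\gamma')^2)$.*

For disjoint subspaces of dimension $r$, part (i) permits a total rank close to $kr/3$. For large $r$ and $d\ge3r$, part (ii) permits a fraction of corrupted features close to $(r-2w)/(3r-2w)$. We do not claim that this last fraction is optimal.

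The method also tolerates small dense noise, under a quantitative form of general position.

**Definition 2** *The samples are $\tau$-spread if, for all $a\ne b$ and every symmetric tensor $P\in(S_a+S_b)^{\otimes t}$ of Euclidean norm one, at most $\eta n_an_b$ pairs in $\mathcal I_a\times\mathcal I_b$ satisfy $|\langle P,\phi(u_i+u_j)\rangle|<\tau$.*

**Theorem 4** *Let $X=X_0+L_0+C_0+E_0$, where (5) holds, $\kappa\ge n/n_0$, $n_0\ge12N/\eta$, and the samples are $\tau$-spread. Suppose the columns of $X$ and $X-E_0$ have norm at most $\Lambda/2$, and those of $E_0$ have norm at most $\sigma$, where*

$$0<\sigma\le\frac{\tau}{6t\Lambda^{t-1}\sqrt N}.$$

*Put $\xi=2t\Lambda^{t-1}\sigma$ and $\lambda=6\xi^2/\eta$. In Algorithm 1, accept a pair with sum $z$ when*

$$\rho(z):=\phi(z)^T(AA^T+\lambda I)^{-1}\phi(z)\le1 .$$

*Then the conclusion of Theorem 1 holds with $3\eta$ in place of $\eta$.*

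**Lemma 4** *Assume (5). Let the samples be independent centered Gaussians, with covariance $\Sigma_a$ in cluster $a$. Suppose $\Sigma_a+\Sigma_b\succeq\theta^2I$ on $S_a+S_b$ for $a\ne b$. There is an absolute constant $C$ such that, if $n_0\ge C(N^2+\ln n)/\eta^2$, the samples are $\tau$-spread with $\tau=(\eta\theta/(Ct))^t$, with probability at least $1-1/n$.*

For such samples and fixed $\kappa,\eta,\delta$, the permitted relative noise $\sigma/\Lambda$ is polynomial in $1/r$ and $\theta/\Lambda$.

### 3.4 Proof Outline

The proof of Theorem 1 has three steps. The details are in Appendix C.

1. **Separation conditions.** For each two clusters, we find a linear map that removes their corruption and preserves $r_-$ dimensions of the sum of their subspaces.
2. **Pairs within a cluster.** Their lifted sums span at most $N_+$ dimensions. A random dictionary represents most of them, wherever the adversary has moved them.
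3. **Polynomial certificates.** The image of the dictionary usually has too few points to determine a form in $r_-$ variables. So a nonzero form vanishes on all of it, including the sums that involve outliers. By general position, this form is nonzero at most sums across the two clusters, and it certifies their rejection.

## 4 Conclusion

With enough generic samples, segmentation under model (1) has the sharp threshold $2w=s-r$. Polynomially many samples suffice at any fixed relative distance from this threshold, for fixed accuracy and fixed cluster proportions, even when arbitrary outliers form the majority. We do not know whether the exponent of the sample size must grow as the threshold is approached or as the clusters become rarer. The optimal fraction of corrupted features in the joint model also remains open.

## A Proof of Lemma 1

**Proof** Choose an orthonormal basis $e_1,\dots,e_r$ of $S_1$ whose last $2r-s$ vectors span $S_1\cap S_2$. Let $T:S_1\to S_2$ be an isometry that fixes this intersection. For $J\subseteq\{1,\dots,s-r\}$, define a linear map on $S_1$ by

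$$T_Je_\ell=\begin{cases}Te_\ell,&\ell\in J,\\ e_\ell,&\ell\notin J.\end{cases}$$

Put $K_J=\operatorname{span}\{Te_\ell-e_\ell:\ell\in J\}$. The range of $T_J-T_{J'}$ lies in $K_{J\triangle J'}$.

Split $\{1,\dots,s-r\}$ into sets $J_1,J_2$ of size at most $w$. Take independent standard Gaussian vectors $z_i\in S_1$. On the four quarters of the indices, let $x_i$ be, respectively,

$$z_i,\qquad T_{J_1}z_i,\qquad T_{J_2}z_i,\qquad Tz_i .$$

In the first decomposition, take $u_i=z_i$ on quarters one and two, and $u_i=Tz_i$ on quarters three and four. Every $x_i-u_i$ lies in $K_{J_1}$. In the second, take $u_i=z_i$ on quarters one and three, and $u_i=Tz_i$ on quarters two and four. Every $x_i-u_i$ lies in $K_{J_2}$. Both corruptions have rank at most $w$, and the segmentations disagree on half of the ordered pairs. ∎

The same maps justify the last claim of Remark 1. For $w\ge1$, take a chain of sets from $\emptyset$ to $\{1,\dots,s-r\}$, with steps of size at most $w$. Generate one group of points from each map $T_J$ in the chain. Any two consecutive groups can be read as one corrupted cluster, with the other groups as outliers. The two extreme groups can be read as different clusters. No partition agrees with all these readings.

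## B Proofs of Lemmas 2 and 3

**Proof of Lemma 2** For every $t$,

$$\frac{N_t(r_-)}{N_t(r_+)}=\prod_{j=r_+}^{r_--1}\Big(1+\frac tj\Big)\ge\Big(1+\frac t{r_-}\Big)^{\delta r_-}.$$

So (7) holds at $t_*=\lceil r_-(e^{g/r_-}-1)\rceil$, and $t\le t_*$. Note that $g>6$ and $r_-\ge2$.

If $r_-\ge g$, then $t_*\le(e-1)g+1\le2g$, and $N\le r_-^{\,t}\le r_-^{2g}$. If $r_-<g$, then $1+t_*/r_-\le2e^{g/r_-}$, and

$$N\le\big(e(1+t_*/r_-)\big)^{r_-}\le(2e)^{r_-}e^g\le16^g .$$

In both cases $N\le(2r)^{4g}$. Finally, $12/\eta\le e^{g/2}\le2^g$. ∎

**Proof of Lemma 3** The polynomials of degree at most $t$ on $S_a$ form a space of some dimension

$$D\le\binom{r+t}{t}=N_t(r+1)\le N.$$

The determinant of their evaluation matrix at $D$ points is a nonzero polynomial in those points. It is therefore almost surely nonzero at every $D$ of the samples. In that event, no nonzero polynomial of the space vanishes at $D$ samples. ∎

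## C Proof of Theorem 1

### C.1 Roadmap of the Proof

We first isolate the properties of $X$ that the proof uses. We then show that one test errs with probability at most $\eta/3$ on a uniform pair from any block $\mathcal I_a\times\mathcal I_b$. The majority vote turns this into a guarantee for all blocks at once.

### C.2 Separation Conditions

**Definition 3** *The matrix $X$ is separated if the following hold.*

**(a)** *For every $a$, the columns $x_i$, $i\in\mathcal I_a$, span at most $r_+$ dimensions.*

**(b)** *For all $a\ne b$, there is a linear map $\pi:\mathbb R^d\to\mathbb R^{r_-}$ with $\pi(S_a+S_b)=\mathbb R^{r_-}$ and $\pi(x_i)=\pi(u_i)$ for $i\in\mathcal I_a\cup\mathcal I_b$.*

**(c)** *This map is nonzero on at most $\kappa n_0$ columns of $X$.*

**Lemma 5** *Under (1), (3), (5) and (6), the matrix $X$ is separated.*

**Proof** Cluster $a$ lies in $S_a+K$, which gives (a).

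Suppose first that $\kappa\ge n/n_0$, so that (c) is automatic. The space $(S_a+S_b)\cap K^\perp$ has dimension at least $s-w$. Choose an $r_-$-dimensional subspace $Y$ of it. The orthogonal projection onto $Y$ satisfies (b).

Now suppose the second alternative of (6) holds. Let $S'=\sum_{c\ne a,b}S_c$. By independence, the image of $S_a+S_b$ in $\mathbb R^d/(S'+K)$ has dimension

$$\dim(S_a+S_b+S'+K)-\dim(S'+K)\ge(s+\dim S')-(\dim S'+w)=r_- .$$

Compose the quotient map with a linear map that sends this image onto $\mathbb R^{r_-}$. The result satisfies (b) and vanishes on all other clusters. It is nonzero on at most $n_a+n_b+m\le\kappa n_0$ columns. ∎

In the rest of this appendix and in Appendix D, the corruption enters only through Definition 3.

### C.3 Pairs Within a Cluster

We use a standard leave-one-out argument (see Gärtner and Welzl, 2001).

**Lemma 6** *Let $v_0$ be a random vector in a space of dimension at most $N_+$. Make $B'$ independent trials, each of which yields an independent copy of $v_0$ with probability $p_0>0$. The probability that $v_0$ is outside the span of the copies is at most $N_+/(p_0(B'+1))$.*

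**Proof** Condition on having $h$ copies $v_1,\dots,v_h$. Among $v_0,\dots,v_h$, those outside the span of the others are linearly independent, so there are at most $N_+$ of them. By symmetry, $v_0$ is one of them with probability at most $N_+/(h+1)$. Since $h$ is binomial,

$$\mathbb E\frac1{h+1}=\frac{1-(1-p_0)^{B'+1}}{p_0(B'+1)}\le\frac1{p_0(B'+1)}. \tag{8}$$

∎

**Lemma 7** *One test rejects a uniform pair from $\mathcal I_a\times\mathcal I_a$ with probability at most $\eta/3$.*

**Proof** A list meets $\mathcal I_a$ with probability at least $1-1/e$. So both lists of a block meet it with probability $p_0>1/3$. Given that they do, their first members in $\mathcal I_a$ form a uniform pair from $\mathcal I_a\times\mathcal I_a$. The lifted sum of this pair is a column of $A$.

By (a), all such lifted sums lie in a space of dimension at most $N_+$. Further columns only enlarge the span of $A$. Lemma 6 therefore bounds the rejection probability by $3N_+/B\le\eta/3$. ∎

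### C.4 Obtaining Polynomial Certificates

**Lemma 8** *Let $a\ne b$, let $\pi$ satisfy (b), and let $p$ be a nonzero form of degree $t$ on $\mathbb R^{r_-}$. For all but at most $N$ indices $i\in\mathcal I_a$, there are at most $N$ indices $j\in\mathcal I_b$ with $p(\pi(x_i+x_j))=0$.*

**Proof** Define $F(u,v)=p(\pi(u+v))$ on $S_a\times S_b$. Since $\pi(S_a+S_b)=\mathbb R^{r_-}$, this polynomial is nonzero. By (b), $p(\pi(x_i+x_j))=F(u_i,u_j)$.

Choose $v$ such that $F(\cdot,v)$ is nonzero. By general position, $F(u_i,v)=0$ for at most $N$ indices $i$. For every other $i$, the polynomial $F(u_i,\cdot)$ is nonzero, so it vanishes at no more than $N$ samples of cluster $b$. ∎

The lemma holds for all $\pi$ and $p$ simultaneously. They may therefore depend on the samples and on the adversary's choices.

**Lemma 9** *For $a\ne b$, one test accepts a uniform pair from $\mathcal I_a\times\mathcal I_b$ with probability at most $\eta/3$.*

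**Proof** Take $\pi$ from Definition 3. Suppose the two lists of a block contain $\ell$ and $\ell'$ indices with $\pi(x_i)\ne0$. The block then produces at most $(\ell+1)(\ell'+1)-1$ distinct nonzero values $\pi(x_i+x_j)$.

By (c), the independent variables $\ell,\ell'$ have means at most $q\kappa n_0/n\le2\kappa$. The expected number of distinct nonzero values over all blocks is thus at most

$$8\k^{\vphantom2}\!\!\!\phantom{}\kappa^2B\le\frac{80\kappa^2N_+}{\eta}\le\frac{\eta N}6,$$

where the last step uses (7). By Markov's inequality, there are fewer than $N$ such values, except with probability $\eta/6$.

In that event, some nonzero form $p$ of degree $t$ on $\mathbb R^{r_-}$ vanishes at all these values, and also at the origin. The linear functional taking $\phi(z)$ to $p(\pi(z))$ then annihilates $\operatorname{span}(A)$. Hence every accepted pair satisfies $p(\pi(x_i+x_j))=0$. By Lemma 8, such pairs make up at most a fraction

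$$\frac N{n_a}+\frac N{n_b}\le\frac\eta6$$

of the block. Adding the two bounds proves the lemma. ∎

### C.5 Completing the Proof

By Lemmas 7 and 9, the error probability of one test, averaged over any block, is at most $\eta/3$. So at most an $\eta$ fraction of the pairs in that block have error probability above $1/3$. For each other pair, Hoeffding's inequality bounds the error probability of the vote by $\exp(-54\ln n/18)=n^{-3}$. A union bound over at most $n^2$ pairs proves the accuracy claim.

For the running time, note that $t<N\le n$. The dictionary has $Bq^2\le n^3$ columns. Membership in its span can be decided by comparing ranks of Gram matrices with entries $\langle z,z'\rangle^t$, so the tensors are never formed. For rational data, these entries have polynomial bit length. ∎

**Remark 2** If $\kappa\ge n/n_0$, there is also a deterministic algorithm. Let $\Phi_J$ consist of the columns of $\Phi$ indexed by a set $J$ of pairs, and solve

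$$\min_J\ \operatorname{rank}(\Phi_J)+\lambda|J^c|,\qquad\lambda=\frac{N_+}{\eta n_0^2}.$$

This objective, rank plus number of outliers, is the combinatorial counterpart of (2). It is submodular, so it can be minimized in polynomial time (Schrijver, 2000).

Let $J$ be a minimizer. Adding $\mathcal I_a\times\mathcal I_a$ raises the rank by at most $N_+$, so $J$ omits at most $\eta n_0^2$ of those pairs. Comparison with the empty set gives $\operatorname{rank}(\Phi_J)\le\lambda n^2<N$. For each $a\ne b$, some nonzero form $p$ therefore has $p\circ\pi$ vanishing on all sums indexed by $J$, and Lemma 8 applies. The indicator of $J$ thus has the accuracy stated in Theorem 1.

## D Proof of Theorem 2

We first extract rough groups from $W$. We then use them as references to label the columns.

### D.1 Obtaining Reference Groups

Condition on the conclusion of Theorem 1. At most $\eta n^2\le10^{-4}n_0^2$ authentic entries of $W$ are incorrect. Call an authentic index *good* if its row has at most $0.01n_0$ incorrect entries. At most $0.01n_0$ authentic indices are not good. Including outliers, at most $0.51n_0$ indices are not good.

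Measure the distance between two indices by the Hamming distance between their rows of $W$. Good indices in one cluster are at distance at most $m+0.02n_0\le0.52n_0$. Good indices in different clusters are at distance at least $1.98n_0$.

Repeat the following while possible. Choose an unassigned index that has at least $0.99n_0$ unassigned indices within distance $0.52n_0$. Form a group from all unassigned indices within distance $1.04n_0$ of it.

Since $0.99>0.51$, the chosen index is within $0.52n_0$ of an unassigned good index, say from cluster $a$. It is then within $1.04n_0$ of all good indices of that cluster, and at least $1.46n_0$ from all other good indices. So each step takes exactly the good indices of one new cluster, together with some indices that are not good. While a cluster remains, any of its good indices can be chosen.

We therefore obtain exactly $k$ groups $G_1,\dots,G_k$, and they satisfy

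$$|G_a\cap\mathcal I_a|\ge0.99n_0,\qquad|G_a\cap\mathcal I_a|\ge0.66|G_a|. \tag{9}$$

### D.2 Labeling the Columns

Keep the groups $G_a$ fixed, and start with $R=\{1,\dots,n\}$. Perform $\lceil\ln n\rceil$ rounds, stopping early if $R$ is empty. In each round, do the following for every $a$.

1. Form a dictionary from $N-1$ independent uniform pairs in $R\times G_a$.
2. Give $i\in R$ the label $a$ if $\phi(x_i+x_j)$ is in its span for more than half of the indices $j\in G_a$.

At the end of the round, remove the labeled indices from $R$, choosing arbitrarily among multiple labels. The labels define the output groups, and the final set $R$ is rejected.

**Wrong labels.** Fix a round and $b\ne a$, and take the corresponding map $\pi$. The dictionary for $a$ has fewer than $N$ columns. So there is a nonzero form $p$ such that $p\circ\pi$ vanishes on all its sums.

Suppose $i\in\mathcal I_b$ receives label $a$. By (9), more than $0.16|G_a|>N$ indices $j\in\mathcal I_a$ satisfy $p(\pi(x_i+x_j))=0$. By Lemma 8, there are at most $N$ such indices $i$. Summing over $a$, $b$ and the rounds proves the first claim.

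**Rejected samples.** Let $R_a=R\cap\mathcal I_a$ be nonempty. A sampled pair lies in $R_a\times(G_a\cap\mathcal I_a)$ with probability at least $0.66|R_a|/|R|$. By Lemma 6, a uniform pair from this product is unrepresented with probability at most

$$\frac{N_+|R|}{0.66\,N|R_a|}.$$

If $i\in R_a$ does not receive label $a$, then by (9) at least a $0.16$ fraction of its pairs in this product are unrepresented. The expected number of such $i$ is therefore at most $10N_+|R|/N$.

Let $y$ and $y'$ count the authentic indices in $R$ before and after the round. Since $k\le\kappa$ and $|R|\le y+m$, condition (7) gives

$$\mathbb E[y'\mid R]\le\frac{10kN_+}{N}(y+m)\le\frac\eta{50}(y+m).$$

If $y>\eta m$, the right side is at most $y/25$. Since $y$ never increases, the expectation of $y\cdot\mathbf 1\{y>\eta m\}$ falls by a factor of at least $25$ in each round. At the end it is at most $n\,25^{-\ln n}\le1/n$. As $y$ is an integer, this bounds the probability that more than $\eta m$ authentic samples are rejected. ∎

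## E Proofs for Section 3.3

### E.1 Proof of Theorem 3

It is enough to check Definition 3. Condition (c) is automatic.

**(i)** Let $K_a$ be the span of the columns of $L_0$ in cluster $a$. That cluster lies in $S_a+K_a$, which gives (a). For (b), project orthogonally onto an $(s-2w)$-dimensional subspace of $(S_a+S_b)\cap(K_a+K_b)^\perp$.

For sharpness, suppose $3w\ge s-r>0$. In the notation of Appendix A, split $\{1,\dots,s-r\}$ into $J_1,J_2,J_3$, each of size at most $w$. Generate half of the points by $T_{J_1}$ and half by $T_{J_1\cup J_2}$. These are clusters from $S_1$ and $S_2$, with corruptions in $K_{J_1}$ and $K_{J_3}$. They are also a single cluster from $T_{J_1}S_1$, with corruption in $K_{J_2}$.

**(ii)** By Hoeffding's inequality for sampling without replacement, at most $d'-s$ of the retained rows are corrupted, except with the stated probability. On the retained rows, each cluster then spans at most $r+w+d'-s$ dimensions. This gives (a).

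For (b), restrict to $s$ uncorrupted retained coordinates, which map $S_a+S_b$ onto $\mathbb R^s$. Compose with a surjection onto $\mathbb R^{s-w}$ that annihilates the image of $K$. ∎

### E.2 Proof of Theorem 4

For a sum $z=x_i+x_j$, let $\bar z$ be the corresponding sum of columns of $X-E_0$. Telescoping the tensor product gives

$$\|\phi(z)-\phi(\bar z)\|\le t\Lambda^{t-1}\|z-\bar z\|\le\xi .$$

We show that one test errs with probability at most $\eta$ on a uniform pair from any block. The vote is then analyzed as in Appendix C.5. The score is again computable from Gram matrices, because

$$\lambda\rho(z)=\|\phi(z)\|^2-\phi(z)^TA(A^TA+\lambda I)^{-1}A^T\phi(z).$$

**Pairs within a cluster.** We use the leverage-score form of Lemma 6, in the manner of Cohen et al. (2015). As in Lemma 7, condition on having $h$ dictionary columns $v_1,\dots,v_h$ that are independent copies of the tested vector $v_0$. Deleting the other columns can only increase the score, say to $\rho_0$.

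Put $H=\sum_{j=0}^hv_jv_j^T$. The Sherman–Morrison formula and symmetry give

$$\mathbb E\frac{\rho_0}{1+\rho_0}=\mathbb E\,v_0^T(H+\lambda I)^{-1}v_0=\frac{\mathbb E\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)}{h+1}.$$

All the $v_j$ are within distance $\xi$ of one space of dimension at most $N_+$. The eigenvalues of $H$ after the largest $N_+$ therefore sum to at most $(h+1)\xi^2$. So the trace is at most $N_++(h+1)\xi^2/\lambda$. By Markov's inequality and (8),

$$\Pr(\rho>1)\le2\Big(\frac{3N_+}B+\frac{\xi^2}\lambda\Big)\le\eta .$$

**Pairs across clusters.** Since $q\le2\kappa$, the dictionary has $Bq^2\le40\kappa^2N_+/\eta<N$ columns. Take $Y\subseteq(S_a+S_b)\cap K^\perp$ as in Lemma 5. The symmetric tensors in $Y^{\otimes t}$ form a space of dimension $N$. Choose one of them, $P$, of norm one and orthogonal to $\phi(\bar z)$ for every dictionary sum $z$. Then $\|A^TP\|^2\le N\xi^2$.

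For a pair in $\mathcal I_a\times\mathcal I_b$, we have $\langle P,\phi(\bar z)\rangle=\langle P,\phi(u_i+u_j)\rangle$, because $Y\perp K$. For all but an $\eta$ fraction of these pairs, Definition 2 and the Cauchy–Schwarz inequality give

$$\rho(z)\ge\frac{\langle P,\phi(z)\rangle^2}{\|A^TP\|^2+\lambda}\ge\frac{(\tau-\xi)^2}{(N+6/\eta)\xi^2}\ge2 .$$

The last step uses $\tau\ge3\xi\sqrt N$ and $N\ge6/\eta$. All these pairs are rejected. ∎

### E.3 Proof of Lemma 4

Fix $a\ne b$, and let $z$ be a centered Gaussian with covariance $\Sigma=\Sigma_a+\Sigma_b$. For $P$ as in Definition 2, put $p(z)=\langle P,\phi(z)\rangle$. The Hermite component of degree $t$ gives

$$\mathbb E\,p(z)^2\ge t!\,\|(\Sigma^{1/2})^{\otimes t}P\|^2\ge\theta^{2t}.$$

The inequality of Carbery and Wright (2001) states that, for a nonzero polynomial of degree at most $t$ in a Gaussian vector and every $\zeta>0$,

$$\Pr\big(|p|\le\zeta(\mathbb Ep^2)^{1/2}\big)\le C_1t\,\zeta^{1/t},$$

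with $C_1$ absolute. Hence $\Pr(|p(z)|<\tau)\le\eta/2$ when $C\ge2C_1$.

The sets $\{z:|p(z)|<\tau\}$ are preimages of slabs in a space of dimension at most $N_t(2r)\le\binom{r+t}t^2\le N^2$. Their VC dimension is therefore $O(N^2)$. For a class of VC dimension $V$, the expected largest deviation of empirical frequencies from probabilities, over $n_0$ independent observations, is $O(\sqrt{V/n_0})$ (Vershynin, 2018, Section 8.3).

The empirical measure of all sums from $\mathcal I_a\times\mathcal I_b$ is the average of the empirical measures on matchings of size $n_0$. The sums within a matching are independent. By convexity, the expected largest deviation over all pairs is $O(N/\sqrt{n_0})$, which is at most $\eta/4$ for large $C$.

Changing one sample of cluster $a$ changes this deviation by at most $1/n_a$, and likewise for cluster $b$. By the bounded differences inequality, the deviation exceeds $\eta/2$ with probability at most $\exp(-\eta^2n_0/16)$. A union bound over at most $n^2$ pairs of clusters completes the proof. ∎

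## F List of Notations

| Symbol | Meaning |
|---|---|
| $X,\ X_0$ | Observed and authentic data, with columns $x_i,\ u_i$ |
| $L_0,\ K,\ w$ | Low-rank corruption, its column space, and its rank bound |
| $C_0,\ m,\ \gamma$ | Outlier matrix, number of outliers, and their fraction |
| $S_a,\ \mathcal I_a,\ n_a$ | A subspace, its cluster, and the cluster size |
| $n_0$ | Lower bound on the cluster sizes |
| $r,\ s$ | Upper bound on $\dim S_a$ and lower bound on $\dim(S_a+S_b)$ |
| $r_+,\ r_-,\ \delta$ | Dimensions for sums within and across clusters, and their relative gap |
| $\eta,\ \kappa$ | Accuracy, and the parameter in (6) |
| $t,\ \phi$ | Degree of the lift, and the lift |
| $N_+,\ N$ | The dimensions $N_t(r_+)$ and $N_t(r_-)$ |
| $A,\ W$ | Dictionary and output affinity matrix |
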